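\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\FD}{\mathcal{E}_{\mathrm{FD}}}
\newcommand{\CS}{\mathcal{E}_{\mathrm{CS}}}
\newcommand{\done}{\hfill$\square$\medskip}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Correlated Sources That Approach the Cut-Set Bound on the Wideband
Gaussian Multiple Access Channel with Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the energy needed to send two correlated discrete sources losslessly
over the Gaussian multiple access channel with noiseless output feedback and
unrestricted bandwidth. The \emph{full decoding at sources} strategy of Ong and
Motani gives an inner bound, and the cut-set argument gives an outer bound.
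Both depend on the source only through $I(S_1;S_2)$, $H(S_1|S_2)$ and
$H(S_2|S_1)$. First, we show that the inner bound is exact if and only if the
sources are independent given their common part. Second, we show that for any
positive values of the three quantities, every point of the cut-set region is
approached arbitrarily closely by sources with those values. These sources are
built from incidences between integer subspaces, such as points and lines in a
grid. The feedback drives a product of random matrices, and the destination
decodes by finding short lattice vectors. Consequently, full decoding at
sources uses at most $9/8$ times the minimum total energy on this channel, and
$9/8$ is the best possible constant.
\end{abstract}

\section{Introduction}

This paper asks how much can be gained over the strategies of Ong and
Motani~\cite{om06} for the \emph{multiple access channel with feedback and
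correlated sources} (MACFCS). In \emph{full decoding at destination}, source
coding removes the correlation and the nodes send independent messages. In
\emph{full decoding at sources}, the nodes learn each other's data and then
transmit coherently. We determine the largest possible saving in energy for
the Gaussian channel in which all nodes observe the same output.

Without feedback, sources with a common part were treated by Slepian and
Wolf~\cite{swmac}. Cover \emph{et al.}~\cite{ces} showed that a source matched
to the channel can beat separate source and channel coding. Jiang
\emph{et al.}~\cite{jiang} gave cut-set bounds and hybrid analog--digital
schemes for the minimum energy of binary and Gaussian sources.

With feedback and independent messages, Cover and Leung~\cite{cl} gave an
achievable region, and Ozarow~\cite{oz} showed that the cut-set bound is the
capacity region of the two-user Gaussian channel. This feedback gain vanishes
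in the wideband limit. For noisy feedback or more users, the dependence
balance method of Hekstra and Willems~\cite{hw} improves on the cut-set
bound~\cite{tu,sgk,gk}.

For correlated sources, cooperation after mutual decoding goes back to Murugan
\emph{et al.}~\cite{mge}, and a cut-set bound for the MACFCS appears
in~\cite{om07}. Lapidoth and Tinguely~\cite{lt} studied lossy transmission of
Gaussian sources with feedback. The work closest to ours is that of Jain
\emph{et al.}~\cite{jain}, who bounded the minimum energy in that lossy problem
by a cut-set argument and by separate and uncoded schemes. Their bounds do not
coincide in general. In the lossless wideband problem, we know of no earlier
source that approaches a point of the cut-set boundary which full decoding at
sources does not already reach.

\subsection{Channel Model}

The source is an i.i.d.\ sequence of pairs $(S_1,S_2)$ on finite alphabets.
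Node $j\in\{1,2\}$ observes $S_j^k$. The channel output is
\[
Y_i=X_{1i}+X_{2i}+Z_i,\qquad i=1,\dots,n,
\]
where the $Z_i$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the source.
The input $X_{ji}$ is a function of $(S_j^k,Y^{i-1})$, and the destination
estimates $(S_1^k,S_2^k)$ from $Y^n$. The ratio $n/k$ is unrestricted. This is
the Gaussian MACFCS with $Y_1=Y_2=Y_3$ in the notation of~\cite{om06}. The plots
in~\cite{om06} instead use independent noises at the three nodes and $n=k$. We
make no claim about that setting.

Logarithms are natural. The energy of node $j$ is
$\frac1{2k}\sum_i\EE X_{ji}^2$, so a single node needs one unit of energy per
nat. A pair $(E_1,E_2)$ is \emph{achievable} if, for every $\epsilon>0$ and all
large $k$, some code has energies at most $E_j+\epsilon$ and block error
probability at most $\epsilon$. We write $\mathcal E$ for the set of achievable
pairs and $E^*$ for the minimum of $E_1+E_2$ over $\mathcal E$.

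\subsection{Two Energy Regions}

The \emph{entropy triple} $h=(h_0,h_1,h_2)$ of a source and its joint entropy
are
\[
h_0=I(S_1;S_2),\quad h_1=H(S_1|S_2),\quad h_2=H(S_2|S_1),\quad
H=h_0+h_1+h_2 .
\]
The \emph{full decoding region} $\FD(h)$ consists of the pairs with
\begin{equation}\label{eq:fd}
E_1\ge h_1,\qquad E_2\ge h_2,\qquad
h_0\le\Big(\sqrt{E_1-h_1}+\sqrt{E_2-h_2}\Big)^2 .
\end{equation}
Its smallest total energy is $H-h_0/2$. The \emph{cut-set region} $\CS(h)$
consists of the nonnegative pairs such that, for some $\rho\in[0,1]$,
\begin{equation}\label{eq:cs}
h_1\le(1-\rho^2)E_1,\qquad h_2\le(1-\rho^2)E_2,\qquad
H\le E_1+E_2+2\rho\sqrt{E_1E_2}.
\end{equation}
We prove that, as the source ranges over all finite sources with a given triple
$h_0,h_1,h_2>0$,
\[
\bigcap\mathcal E=\FD(h)
\qquad\text{and}\qquad
\overline{\bigcup\mathcal E}=\CS(h).
\]
The second identity is the main result. It implies that no converse stated in
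terms of the entropy triple, by dependence balance or any other method, can
improve on the cut-set bound for this problem.

Section~\ref{sec:fd} identifies the sources for which full decoding at sources
is optimal. Section~\ref{sec:lat} constructs the sources and codes that
approach the cut-set bound. Section~\ref{sec:num} compares the strategies and
derives the constant $9/8$.

\section{Full Decoding at Sources}\label{sec:fd}

In this strategy, node $j$ spends energy $h_j$ to make its data known to the
other node. The destination hears this exchange and lacks only $h_0$ nats,
which the two nodes then send coherently.

Let $W$ be the common part of the source~\cite{gacs,wit}, that is, the
connected component containing $(S_1,S_2)$ in the bipartite graph of pairs of
positive probability. It is a function of $S_1$ and also of $S_2$.

\begin{thm}\label{thm:fd}
Every source satisfies $\FD(h)\subseteq\mathcal E\subseteq\CS(h)$. If
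$I(S_1;S_2|W)=0$, then $\mathcal E=\FD(h)$. If $I(S_1;S_2|W)>0$, then
$E^*<H-h_0/2$.
\end{thm}

The two inclusions are wideband forms of known
bounds~\cite{mge,om06,om07,jain}, and we prove them for completeness. The
second statement covers the structure used for illustration in~\cite{om06},
namely $S_j=(J_0,J_j)$ with $J_0,J_1,J_2$ independent. We call this a
\emph{common-message source}. One exists for every entropy triple.

No choice of distribution takes Theorem~1 of~\cite{om06} outside $\FD(h)$ on
this channel. There the inputs are independent given the auxiliary variables.
If $p_j$ is the part of $E_j$ due to the conditional variance of $X_j$, its
conditions imply $h_j\le p_j$ and
$H\le E_1+E_2+2\sqrt{(E_1-p_1)(E_2-p_2)}$, and hence \eqref{eq:fd}. Full
decoding at destination needs total energy $H$, since by \eqref{eq:cs}
independent messages cost one unit per nat.

We need the inner bound in a form that allows a preliminary transmission.

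\begin{lem}\label{lem:fd}
Suppose encoders for a single source pair use energies $(e_1,e_2)$, and let $Q$
be a finite-valued function of the resulting channel outputs. Put
\[
h'=\big(I(S_1;S_2|Q),\ H(S_1|S_2,Q),\ H(S_2|S_1,Q)\big).
\]
Then $(e_1,e_2)+\FD(h')\subseteq\mathcal E$. In particular, the pair with
entries $e_j+H(S_1,S_2|Q)$ is achievable.
\end{lem}

\emph{Proof of Lemma~\ref{lem:fd}:} Apply the encoders separately to each of
$k$ source pairs. The triples $(S_1,S_2,Q)$ are i.i.d., and all three nodes know
$Q^k$. Fix $(E_1,E_2)\in\FD(h')$ and $\epsilon>0$.

Node $j$ sends a random bin index of $S_j^k$ of rate $h_j'+\epsilon$ in its own
time slot, using a point-to-point code of energy $h_j'+2\epsilon$. All nodes
decode these indices. By the Slepian--Wolf theorem~\cite{sw}, each source node
then recovers the other's sequence.

Next, both source nodes compute a random bin index of $(S_1^k,S_2^k)$ of rate
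$h_0'+\epsilon$. They send positive multiples of one codeword for it, with
energies $u_j=E_j-h_j'+\epsilon$. The received energy is
$(\sqrt{u_1}+\sqrt{u_2})^2\ge h_0'+2\epsilon$, so this index is decoded too.

The destination looks for a pair of sequences that is jointly typical with
$Q^k$ and matches the three indices. With probability tending to one, the index
from node $j$ excludes all pairs in which only $S_j^k$ is wrong. The three
indices together exclude all pairs in which both sequences are wrong, because
their total rate exceeds $H(S_1,S_2|Q)$. \done

\emph{Proof of Theorem~\ref{thm:fd}:} The inner bound is Lemma~\ref{lem:fd}
with no preliminary transmission.

For the converses we use the formula of Guo \emph{et al.}~\cite{gsv}. If $X$
has finite variance and $Z\sim\mathcal N(0,1)$ is independent of $X$, then
\begin{equation}\label{eq:gsv}
I(X;\sqrt s X+Z)=\frac12\int_0^s
\EE\big(X-\EE[X\mid\sqrt t X+Z]\big)^2\,dt .
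\end{equation}
Fix a code with energies $e_1,e_2$. Put $\mathbf S=(S_1^k,S_2^k)$ and
$X_i=X_{1i}+X_{2i}$. For families $\xi=(\xi_{i,t})$ of random variables and a
function $\phi$ of $\mathbf S$, define
\[
\|\xi\|^2=\frac1{2k}\sum_{i=1}^n\int_0^1\EE\,\xi_{i,t}^2\,dt,
\qquad
(\Pi_\phi\xi)_{i,t}=\EE\big[\xi_{i,t}\mid \phi,\,Y^{i-1},\,\sqrt tX_i+Z_i\big].
\]
Then $\Pi_\phi$ is an orthogonal projection. Let $\mathbf X_j$ be the family
$(X_{ji})$, constant in $t$, and let $\mathbf X=\mathbf X_1+\mathbf X_2$. Thus
$\|\mathbf X_j\|^2=e_j$. The chain rule and \eqref{eq:gsv} give
\begin{equation}\label{eq:proj}
\frac1k I(\mathbf S;Y^n|\phi)
=\frac1k\sum_i I(X_i;Y_i|\phi,Y^{i-1})
=\|\mathbf X-\Pi_\phi\mathbf X\|^2 .
\end{equation}
By Fano's inequality, $H(\mathbf S|Y^n)\le k\delta$, where $\delta$ tends to
zero with the error probability.

Taking $\phi$ constant gives $H-\delta\le\|\mathbf X\|^2$. The projection for
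$\phi=S_2^k$ fixes $\mathbf X_2$, so
\begin{equation}\label{eq:ind}
h_1-\delta\le\|\mathbf X_1-\Pi_{S_2^k}\mathbf X_1\|^2
\le\min_\lambda\|\mathbf X_1-\lambda\mathbf X_2\|^2=(1-\rho^2)e_1 .
\end{equation}
Here $\rho=|\langle\mathbf X_1,\mathbf X_2\rangle|/\sqrt{e_1e_2}$, with
$\rho=0$ if $e_1e_2=0$. The same holds with the nodes exchanged. Letting
$\delta\to0$ along codes for which $\rho$ converges proves \eqref{eq:cs}.

Suppose now that $I(S_1;S_2|W)=0$, so that $H(W)=h_0$. The range of $\Pi_{W^k}$
lies in the ranges of $\Pi_{S_1^k}$ and $\Pi_{S_2^k}$. The first inequality in
\eqref{eq:ind} and its counterpart therefore give
$\|\Pi_{W^k}\mathbf X_j\|^2\le e_j-h_j+\delta$. Subtracting \eqref{eq:proj} for
$\phi=W^k$ from \eqref{eq:proj} for constant $\phi$, we get
\[
h_0-\delta\le\frac1kI(W^k;Y^n)\le\|\Pi_{W^k}\mathbf X\|^2
\le\Big(\sqrt{e_1-h_1+\delta}+\sqrt{e_2-h_2+\delta}\Big)^2 .
\]
Hence $\mathcal E=\FD(h)$.

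Finally, suppose that $I(S_1;S_2|W)>0$. We begin with a weak uncoded
transmission, as in the hybrid schemes of~\cite{jiang}. Consider the map
$f\mapsto\EE[f(S_1)|S_2]$ on functions with $\EE[f(S_1)|W]=0$, and let $\rho$
be its $L^2$ operator norm. We have $\rho>0$, since otherwise the sources would
be independent given $W$. We also have $\rho<1$. Indeed, a function whose norm
is preserved equals a function of $S_2$ almost surely, so it is a function of
$W$ and is therefore zero. A top singular pair $f(S_1),g(S_2)$ has zero means
and unit variances, and satisfies $\EE[f|S_2]=\rho g$ and $\EE[g|S_1]=\rho f$.

Let the nodes send $\sqrt{2t}f$ and $\sqrt{2t}g$ in one channel use, at total
energy $2t$. By \eqref{eq:gsv}, as $t\to0$, conditioning on the output lowers
$H$ by $2t(1+\rho)+o(t)$ and lowers each of $h_1,h_2$ by $t(1-\rho^2)+o(t)$.
Hence $H-h_0/2=(H+h_1+h_2)/2$ falls by
\[
2t+t\rho(1-\rho)+o(t),
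\]
which exceeds $2t$ for small $t$. The strict inequality persists for a
sufficiently fine finite quantization $Q$ of the output. Lemma~\ref{lem:fd}
then gives $E^*<H-h_0/2$. \done

\section{Lattice Decoding at Destination}\label{sec:lat}

An uncoded transmission uses up the correlation that it exploits. To reach the
cut-set bound, we want the inputs to keep the same correlation until the whole
source has been delivered.

The idea is to give node~1 a subspace $U$ and node~2 a subspace $V\supset U$.
The orthogonal projections onto nested subspaces have an inner product that
depends only on the dimensions. The inclusion also survives every linear change
of coordinates. The nodes can therefore use the feedback to magnify what the
destination does not yet know, without changing the correlation of their
inputs.

Repeated magnification is the principle of the Schalkwijk--Kailath
scheme~\cite{sk} and of posterior matching~\cite{sf}. Our version was suggested
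by Furstenberg's theory of random matrix products acting on flags~\cite{fur}.
The growth rates in Lemma~\ref{lem:drift} are computed by the classical method
for rotation-invariant products~\cite{new}.

\subsection{Incidence Sources}

Fix positive integers $a,b,c$. For a scale parameter $T>0$, put
\[
\alpha=a+b,\qquad \beta=b+c,\qquad d=a+b+c,\qquad
M=\lceil e^{T/\beta}\rceil,\qquad N=\lceil e^{T/\alpha}\rceil .
\]
Let $A$, $B$, $C$ be independent uniformly distributed matrices in
$\{0,\dots,M-1\}^{b\times a}$, $\{0,\dots,N-1\}^{c\times b}$ and
$\{0,\dots,MN-1\}^{c\times a}$, respectively. The \emph{incidence source} is
\begin{equation}\label{eq:source}
S_1=(A,\,C),\qquad S_2=(B,\,C-BA),
\end{equation}
with arithmetic over the integers. For $a=b=c=1$, node~1 holds the line
$t\mapsto C-tA$ and node~2 holds a point on it. This is the grid used by
Elekes~\cite{ele} to show that the Szemer\'edi--Trotter incidence bound is
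sharp.

The pair $(S_1,S_2)$ determines $(A,B,C)$, so $H=a\beta\ln M+c\alpha\ln N$ and
$h_2=bc\ln N$. Each entry of $C-BA$ takes at most $(b+1)MN$ values, so
\[
ac\ln(MN)=H(C-BA|A,B)\le H(C-BA|B)\le ac\ln\big((b+1)MN\big).
\]
It follows that, as $T\to\infty$,
\begin{equation}\label{eq:ent}
h_1=\frac{ab}{\beta}T+O(1),\qquad h_2=\frac{bc}{\alpha}T+O(1),\qquad
H=(a+c)T+O(1).
\end{equation}

\begin{thm}\label{thm:inc}
Fix $a,b,c$ and $\epsilon>0$, and put
\[
E_1=\frac{a\alpha}{d}\,T,\qquad E_2=\frac{c\beta}{d}\,T .
\]
For all sufficiently large $T$, the pair $(1+2\epsilon)(E_1,E_2)$ is achievable
for the source \eqref{eq:source}.
\end{thm}

These energies meet all three cut-set inequalities with equality, up to the
$O(1)$ terms in \eqref{eq:ent}. To see this, take $\rho^2=ac/(\alpha\beta)$ and
use $\alpha\beta=ac+bd$. Then
\begin{equation}\label{eq:tight}
(1-\rho^2)E_1=\frac{ab}{\beta}T,\qquad
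(1-\rho^2)E_2=\frac{bc}{\alpha}T,\qquad
E_1+E_2+2\rho\sqrt{E_1E_2}=(a+c)T .
\end{equation}

\subsection{Coding with Feedback}

We describe a code for one source pair. Define the integer matrices
\[
\Gamma=\begin{pmatrix}\Id_a&0&0\\A&\Id_b&0\\C&B&\Id_c\end{pmatrix},\qquad
\Gamma^{-1}=\begin{pmatrix}\Id_a&0&0\\-A&\Id_b&0\\BA-C&-B&\Id_c\end{pmatrix}.
\]
Let $U\subset V\subset\mathbb R^d$ be the spans of the first $a$ and the first
$a+b$ columns of $\Gamma$. Node~1 knows $U$. Node~2 knows $V$, which is the
kernel of the last block row of $\Gamma^{-1}$. Conversely, $U$ determines $S_1$
and $V$ determines $S_2$.

A \emph{round} consists of $d(d+1)/2$ channel uses. We identify its signals
with symmetric $d\times d$ matrices, through an orthonormal basis for the inner
product $\tr(XX')$. In this section the index $i$ counts rounds, and
$\|\cdot\|$ is the Frobenius norm. The noise $Z_i$ has off-diagonal entries of
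variance $1/2$, and its law is invariant under orthogonal conjugation.

Fix a small $\theta>0$, to be chosen later independently of $T$. All nodes keep
a matrix $G_i$, starting from
\[
G_0=\mathrm{diag}\big(\Id_a,\ M^{-1}\Id_b,\ (MN)^{-1}\Id_c\big).
\]
Let $P(\cdot)$ denote the orthogonal projection onto a subspace. The inputs and
the update in round $i$ are
\begin{subequations}\label{eq:code}
\begin{align}
X_{1i}&=\theta\alpha\Big(P(G_{i-1}U)-\frac ad\,\Id\Big),\\
X_{2i}&=\theta\beta\Big(P(G_{i-1}V)-\frac{a+b}d\,\Id\Big),\\
G_i&=\exp(-\theta Y_i)\,G_{i-1}.
\end{align}
\end{subequations}
The number of rounds is
$m=\lceil 2(1+\epsilon)T/(\alpha\beta\theta^2)\rceil$.

A projection $P$ of rank $r$ satisfies $\|P-(r/d)\Id\|^2=r(d-r)/d$. The
energies used are therefore
\begin{equation}\label{eq:energy}
e_1=\frac{m\theta^2\alpha^2}2\cdot\frac{a\beta}d=(1+\epsilon)E_1+O(1),\qquad
e_2=\frac{m\theta^2\beta^2}2\cdot\frac{c\alpha}d=(1+\epsilon)E_2+O(1).
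\end{equation}

The destination decodes as follows. For $r=a$ and for $r=a+b$, it finds the
smallest $\lambda$ such that
\[
\{v\in\ZZ^d:\ |G_mv|\le\lambda\}
\]
spans a space of dimension at least $r$. The two spans are its estimates of $U$
and $V$.

\subsection{Probability of Error}

We first express $G_m\Gamma$ through a product of independent matrices. Put
$(d_1,d_2,d_3)=(a,b,c)$. Every invertible $d\times d$ matrix has a unique
factorization $F=K(F)R(F)$, where $K(F)$ is orthogonal and $R(F)$ is block
upper triangular with symmetric positive definite diagonal blocks $R_j(F)$ of
size $d_j$. This follows from the QR factorization and the polar decomposition
of each diagonal block. By uniqueness,
\begin{equation}\label{eq:equi}
R(\Omega^TF\Omega)=\Omega^TR(F)\Omega
\quad\text{for every block diagonal orthogonal }\Omega .
\end{equation}

The matrix $L=G_0\Gamma G_0^{-1}$ is lower triangular with unit diagonal. Its
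lower blocks are $A/M$, $B/N$ and $C/(MN)$, whose entries lie in $[0,1]$. Put
$K_0=K(L)$ and $R^{(0)}=R(L)$. The norms of $L$ and $L^{-1}$ are bounded in
terms of $d$ alone. Hence so are the norms of the blocks $R^{(0)}_j$ and of
their inverses.

Let $P_r$ be the projection onto the first $r$ coordinates, and put
\[
D=\alpha\Big(P_a-\frac ad\,\Id\Big)+\beta\Big(P_{a+b}-\frac{a+b}d\,\Id\Big).
\]
Define recursively
\[
Z_i'=K_{i-1}^TZ_iK_{i-1},\quad F_i=\exp(-\theta^2D-\theta Z_i'),\quad
K_i=K_{i-1}K(F_i),\quad R^{(i)}=R(F_i).
\]
We claim that
\begin{equation}\label{eq:prod}
G_i\Gamma=K_i\,R^{(i)}\cdots R^{(1)}R^{(0)}G_0 .
\end{equation}
This holds for $i=0$. If it holds for $i-1$, then block triangularity gives
\[
P(G_{i-1}U)=K_{i-1}P_aK_{i-1}^T,\qquad
P(G_{i-1}V)=K_{i-1}P_{a+b}K_{i-1}^T .
\]
Thus $K_{i-1}^TY_iK_{i-1}=\theta D+Z_i'$. It follows that
$\exp(-\theta Y_i)K_{i-1}=K_{i-1}F_i=K_iR^{(i)}$, which proves \eqref{eq:prod}.

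The matrix $K_{i-1}$ depends only on the source and on earlier noise. Hence the
$Z_i'$ are i.i.d.\ with the law of $Z_1$, and they are independent of the
source. The matrices $R^{(1)},R^{(2)},\dots$ are therefore i.i.d.\ and
independent of $R^{(0)}$, and their law does not depend on $T$.

The next lemma shows that the three diagonal blocks grow at different rates.

\begin{lem}\label{lem:drift}
The means $\ell_j=d_j^{-1}\,\EE\ln\det R_j(F_1)$ exist. As $\theta\to0$,
\[
\ell_2-\ell_1=\frac{\alpha\theta^2}2+O(\theta^3),\qquad
\ell_3-\ell_2=\frac{\beta\theta^2}2+O(\theta^3).
\]
\end{lem}

\emph{Proof of Lemma~\ref{lem:drift}:} Let $s\in\{1,2,3\}$ and
$r=d_1+\dots+d_s$, and write $[\cdot]_r$ for the leading $r\times r$ block. For
symmetric $\Xi$ we have $R(e^\Xi)^TR(e^\Xi)=e^{2\Xi}$. Therefore
\begin{align*}
\sum_{j\le s}\ln\det R_j(e^\Xi)&=\tfrac12\ln\det[e^{2\Xi}]_r\\
&=\tr[\Xi]_r+\tr[\Xi^2]_r-\tr\big([\Xi]_r^2\big)+O(\|\Xi\|^3)\\
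&=\tr(P_r\Xi)+\|(\Id-P_r)\Xi P_r\|^2+O(\|\Xi\|^3).
\end{align*}
For $\|\Xi\|\le1$ this is Taylor's formula. The error bound also holds for
$\|\Xi\|>1$, because the left side is at most $r\|\Xi\|$ in absolute value.
That bound gives integrability as well.

Substitute $\Xi=-\theta^2D-\theta Z_1'$ and take expectations. Since $D$ is
diagonal,
\[
\sum_{j\le s}d_j\ell_j
=\theta^2\Big(\frac{r(d-r)}2-\tr(P_rD)\Big)+O(\theta^3).
\]
On block $j$, the matrix $D$ is a scalar $\gamma_j$, with
$\gamma_1-\gamma_2=\alpha$ and $\gamma_2-\gamma_3=\beta$. Taking differences in
$s$ gives
\[
(\ell_1,\ell_2,\ell_3)=\theta^2\Big(\frac{b+c}2-\gamma_1,\
\frac{c-a}2-\gamma_2,\ -\frac{a+b}2-\gamma_3\Big)+O(\theta^3),
\]
and the lemma follows. \done

We must also rule out unusually short lattice vectors within a block. For an
invertible $r\times r$ matrix $\Phi$, let $\mu(\Phi)$ be the length of a
shortest nonzero vector of $\Phi\ZZ^r$. Let $\nu(\Phi)$ be the smallest radius
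within which this lattice has $r$ linearly independent vectors, and put
$\sigma(\Phi)=|\det\Phi|^{1/r}$. Minkowski's second theorem~\cite{cas} says
that the product of the successive minima is at most a constant, depending only
on $r$, times $|\det\Phi|$. In particular,
\begin{equation}\label{eq:mink}
\mu(\Phi)^{r-1}\nu(\Phi)=O_r\big(\sigma(\Phi)^r\big).
\end{equation}
The following is a standard averaging argument from the geometry of numbers.

\begin{lem}\label{lem:round}
Let $\Theta,\Psi$ be invertible $r\times r$ matrices, where the singular values
of $\Psi$ lie in $[\kappa,1/\kappa]$. Let $\Omega$ be a uniformly distributed
orthogonal matrix, and put $\Phi=\Theta\Omega\Psi$. Then
$\Pr\{\mu(\Phi)\le\eta\,\sigma(\Phi)\}=O_{r,\kappa}(\eta^r)$ for all $\eta>0$,
uniformly in $\Theta$.
\end{lem}

\emph{Proof of Lemma~\ref{lem:round}:} The ellipsoid
$\mathcal B=\{x:|\Theta x|\le\eta\,\sigma(\Phi)\}$ does not depend on $\Omega$
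and has volume $O_{r,\kappa}(\eta^r)$. Let $q(t)$ be the fraction of the sphere
of radius $t$ about the origin that lies in $\mathcal B$. This function is
nonincreasing. Put $\kappa'=\kappa/(1+\sqrt r)$. Every $x$ in the unit cube
centered at a nonzero $v\in\ZZ^r$ satisfies $\kappa'|x|\le|\Psi v|$. By the
union bound, the probability is at most
\[
\sum_{v\in\ZZ^r\setminus\{0\}}q(|\Psi v|)
\le\int_{\mathbb R^r}q(\kappa'|x|)\,dx
=(\kappa')^{-r}\,\mathrm{vol}(\mathcal B).
\]
This proves the lemma. \done

\emph{Proof of Theorem~\ref{thm:inc}:} Put $\bar R=R^{(m)}\cdots R^{(0)}G_0$,
and let $\Phi_1,\Phi_2,\Phi_3$ be its diagonal blocks. Write
$\mu_j,\nu_j,\sigma_j$ for $\mu(\Phi_j),\nu(\Phi_j),\sigma(\Phi_j)$.

We first separate the three scales. By Lemma~\ref{lem:drift}, we can fix
$\theta$ so small that
\[
m(\ell_2-\ell_1)\ge(1+\epsilon/2)\,T/\beta,\qquad
m(\ell_3-\ell_2)\ge(1+\epsilon/2)\,T/\alpha .
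\]
By the law of large numbers, with errors that are $o(T)$ in probability,
\[
\ln\frac{\sigma_2}{\sigma_1}=m(\ell_2-\ell_1)-\ln M+o(T),\qquad
\ln\frac{\sigma_3}{\sigma_2}=m(\ell_3-\ell_2)-\ln N+o(T).
\]
Since $\ln M=T/\beta+o(1)$ and $\ln N=T/\alpha+o(1)$, both ratios tend to
infinity in probability.

Next, $\Phi_j$ is a deterministic scalar multiple of $\Theta_jR_j^{(0)}$, where
$\Theta_j=R_j^{(m)}\cdots R_j^{(1)}$ is independent of $R_j^{(0)}$. Block
diagonal orthogonal conjugation fixes $D$ and preserves the law of each $Z_i'$.
By \eqref{eq:equi}, $\Theta_j$ has the law of $\Omega^T\Theta_j\Omega$, where
$\Omega$ is an independent uniformly distributed orthogonal matrix of size
$d_j$. The left factor $\Omega^T$ does not change lengths.
Lemma~\ref{lem:round} and \eqref{eq:mink} therefore show that $\sigma_j/\mu_j$
and $\nu_j/\sigma_j$ are bounded in probability, uniformly in $T$. Hence, with
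probability tending to one,
\begin{equation}\label{eq:good}
\nu_1<\min(\mu_2,\mu_3),\qquad a\nu_1+\nu_2<\mu_3 .
\end{equation}

We now show that decoding succeeds when \eqref{eq:good} holds. Every integer
vector has the form $v=\Gamma w$ with
$w=(w_1,w_2,w_3)\in\ZZ^a\times\ZZ^b\times\ZZ^c$. By \eqref{eq:prod},
$|G_mv|=|\bar Rw|$. The last nonzero block of $w$ shows that
\[
|G_mv|\ge\min(\mu_2,\mu_3)\ \text{ if }v\notin U,\qquad
|G_mv|\ge\mu_3\ \text{ if }v\notin V .
\]
On the other hand, $U$ contains $a$ independent integer vectors with
$|G_mv|\le\nu_1$. To extend them to $V$, choose $b$ independent vectors $w_2$
with $|\Phi_2w_2|\le\nu_2$, and take $w_3=0$. For each of these, rounding in a
basis of $a$ vectors of $\Phi_1\ZZ^a$ of length at most $\nu_1$ gives a $w_1$
for which the first block of $\bar Rw$ has length at most $a\nu_1$. Thus $V$
contains $a+b$ independent integer vectors with $|G_mv|\le a\nu_1+\nu_2$. By
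\eqref{eq:good}, the decoder returns exactly $U$ and $V$.

Let $Q$ be the decoded source pair, with a fixed default value if the two spans
do not correspond to a source pair. The error probability tends to zero, and
the logarithm of the alphabet size is $O(T)$. Fano's inequality gives
$H(S_1,S_2|Q)=o(T)$. Lemma~\ref{lem:fd} and \eqref{eq:energy} complete the
proof. \done

\subsection{Combining Incidence Sources}

By varying the block sizes and combining sources, we obtain the whole cut-set
region.

\begin{thm}\label{thm:main}
Let $h_0,h_1,h_2>0$, let $(E_1,E_2)\in\CS(h)$, and let $\epsilon>0$. There is a
source on finite alphabets with entropy triple exactly $h$ for which
$(E_1+\epsilon,E_2+\epsilon)$ is achievable.
\end{thm}

The source and its alphabet sizes may depend on $\epsilon$ and on the chosen
point $(E_1,E_2)$.

\medskip
\emph{Proof of Theorem~\ref{thm:main}:} Call a vector $(h_0,h_1,h_2,E_1,E_2)$
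\emph{realized} if $(E_1,E_2)$ is achievable for some source with triple $h$.
Let $\mathcal A$ be the closure of the set of realized vectors.

First, $\mathcal A$ is a convex cone. Realized vectors add when independent
sources are sent one after the other. To scale a realized vector $v$, replace
the source pair by a new pair $(*,*)$ with probability $1-p$. This realizes
$pv+(H_b(p),0,0,H_b(p),0)$, where $H_b$ is the binary entropy. Indeed, both
nodes know the positions of the unreplaced pairs, and node~1 sends these
positions. The original code is applied to the first
$\lfloor(p-\eta)k\rfloor$ unreplaced pairs. With high probability at most
$2\eta k$ remain, and they are sent uncompressed at energy $O(\eta)$, where
$\eta>0$ is arbitrary. Apply this construction to $r$ independent copies of the
source with $p=\lambda/r$, and let $r\to\infty$. This shows that
$\lambda v\in\mathcal A$ for every $\lambda>0$.

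Second, we stay in $\mathcal A$ if we lower $h_1$ or $h_2$ to any nonnegative
value while keeping $H$, $E_1$ and $E_2$ fixed. Replacing $S_1$ by $(S_1,S_2)$
makes $h_2=0$, preserves $h_1$ and $H$, and leaves every code usable. Convexity
gives the intermediate values, and the same argument applies to $h_1$.

Third, $\mathcal A$ contains every vector that satisfies \eqref{eq:cs} with
three equalities for some $E_1,E_2>0$ and $0<\rho<1$. Theorem~\ref{thm:inc},
\eqref{eq:ent} and \eqref{eq:tight} give this when
\[
(E_1,E_2,\rho^2)=\Big(\frac{a\alpha}d,\ \frac{c\beta}d,\
\frac{ac}{\alpha\beta}\Big)
\]
with positive integers $a,b,c$. Homogeneity and closure extend it to positive
real $a,b,c$. The numbers $x=a/\alpha$ and $y=c/\beta$ then range independently
over $(0,1)$, and
\[
\rho^2=xy,\qquad \frac{E_1}{E_2}=\frac{x(1-y)^2}{y(1-x)^2}.
\]
For fixed $\rho$, this ratio runs from $0$ to $\infty$ as $x$ runs from
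$\rho^2$ to $1$. So every such $(E_1,E_2,\rho)$ occurs.

Now let $v=(h_0,h_1,h_2,E_1,E_2)$ be as in the theorem, and take the smallest
$\rho$ for which \eqref{eq:cs} holds. Since $h_1,h_2>0$, we have $\rho<1$ and
$E_1,E_2>0$. If $\rho=0$, then $(E_1,E_2)\in\FD(h)$ and a common-message source
suffices. Otherwise the last inequality of \eqref{eq:cs} is an equality, and the
second and third steps give $v\in\mathcal A$.

It remains to make the entropies exact. For small $\eta>0$, choose a realized
vector within $\frac\eta2\min(h_0,h_1,h_2)$ of $(1-\eta)v$ in each coordinate.
Each of its three entropies falls short of the target by a positive amount of
order $\eta$. Append an independent common-message source with the missing
entropies. This costs energy $O(\eta)$, and the theorem follows. \done

\section{Numerical Comparison}\label{sec:num}

We now compare total energies. Full decoding at destination needs $H$, and full
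decoding at sources needs $H-h_0/2$.

\begin{thm}\label{thm:ratio}
Every source with $H>0$ satisfies
\[
\frac{H^2}{H+h_0}\le E^*\le H-\frac{h_0}2\le\frac98E^* .
\]
The constant $9/8$ cannot be lowered. For the point--line source, given by
$a=b=c=1$ and $T=2\ln N$, we have $E^*=(\frac83+o(1))\ln N$ and
$H-h_0/2=3\ln N+O(1)$ as $N\to\infty$.
\end{thm}

\emph{Proof of Theorem~\ref{thm:ratio}:} Let $E=E_1+E_2$ for an achievable
pair. From \eqref{eq:cs}, $H\le(1+\rho)E$ and $H-h_0\le(1-\rho^2)E$. The first
bound of the theorem is clear if $E\ge H$. Otherwise $\rho\ge H/E-1>0$, so
$H-h_0\le2H-H^2/E$, which is that bound. The second bound is part of
Theorem~\ref{thm:fd}. With $t=h_0/H$, the third follows from
\[
\frac{H-h_0/2}{E^*}\le\Big(1-\frac t2\Big)(1+t)
=\frac98-\frac12\Big(t-\frac12\Big)^2 .
\]
For the point--line source, $H=4\ln N$ and $h_0=2\ln N+O(1)$. The lower bound
on $E^*$ is then $\frac83\ln N-O(1)$, and Theorem~\ref{thm:inc} matches it to
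first order. \done

When $h_1=h_2$, the pair $E_1=E_2=H^2/(2(H+h_0))$ satisfies \eqref{eq:cs} with
$\rho=h_0/H$. By Theorem~\ref{thm:main}, the lower bound in
Theorem~\ref{thm:ratio} is then the infimum of $E^*$ over sources with the
given positive triple. The upper bound is attained by the common-message
source. Table~\ref{tab} lists three cases. Its first row has the entropy
proportions used for the plots in~\cite{om06}.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\hline
$h_0:h_1:h_2$ & $(a,b,c)$ & Full decoding & Full decoding & Infimum & Ratio of last\\
 & & at destination & at sources & of $E^*$ & two energies\\
\hline
$1:1:1$ & $(1,2,1)$ & $3$ & $5/2$ & $9/4$ & $10/9$\\
$2:1:1$ & $(1,1,1)$ & $4$ & $3$ & $8/3$ & $9/8$\\
$4:1:1$ & $(2,1,2)$ & $6$ & $4$ & $18/5$ & $10/9$\\
\hline
\end{tabular}
\caption{Total energy in units of $h_1$, with the block sizes of the incidence
sources that approach the infimum.}
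\label{tab}
\end{table}

On the wideband channel with output feedback, the supremum of the gain over
full decoding at sources is therefore $10\log_{10}(9/8)\approx0.51$~dB. The
code \eqref{eq:code} uses a bounded number of channel uses per nat for each
fixed $\epsilon$, but our bound on that number grows as $\epsilon\to0$. We do
not know whether Theorem~\ref{thm:main} has a counterpart at a fixed ratio
$n/k$.

\end{document}
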